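# An exponential lower bound for testing multivariate normality by a double estimation in a characterizing PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dörr, Ebner and Henze based two tests of $d$-variate normality on the equation $\Delta f(t)=(|t|^2-d)f(t)$, estimating the characteristic function $f$ on one side or on both sides. We show that the two options can differ exponentially as $d$ grows. For each $q$ in a dense class of standardized nonnormal densities, we construct $d$-variate laws whose first marginal tends to $q$ and whose characteristic functions solve the equation up to an error $e^{-cd}$, uniformly on $\mathbb R^d$. Against these laws, the power of the double estimation test is at most its level plus $\eta$, for every deterministic tuning parameter and every sample size $d^\beta\le n\le e^{cd}$. Here $d$ is large, and $\beta$ and $c$ depend on $q$ and $\eta$. The single estimation test and the BHEP test, suitably tuned, need only polynomially many observations. For suitable mixtures of our laws with the normal law, the same separation holds without the restriction $n\ge d^\beta$. The exponential order is sharp: under a mild bound on fourth moments, $e^{Cd}$ observations suffice for the double estimation test to detect any fixed nonnormal marginal.

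## 1 Introduction

A characterization of a distribution states that some equation has no other solution. A goodness-of-fit test built on that equation needs more, because a finite sample cannot tell exact solutions from sufficiently good approximate ones. This paper shows that the characterization of the normal law by the harmonic oscillator has very accurate nonnormal approximate solutions in high dimension, and it works out the consequences for testing.

Let $X,X_1,X_2,\ldots$ be i.i.d. absolutely continuous random vectors in $\mathbb R^d$, and let $H_0$ be the hypothesis that $X$ has a nondegenerate normal law. We write $|\cdot|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix. Put $\gamma_\tau={\rm N}_d(0,\tau{\rm I}_d)$ and $\gamma=\gamma_1$. The density of $\gamma$ is $\varphi$, and its characteristic function is $\psi(t)=e^{-|t|^2/2}$. A law is *standardized* if it has mean $0$ and covariance matrix ${\rm I}_d$. By Theorem 1.1 of [4], $\psi$ is the only square-integrable solution of
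$$\mathcal Lf=0,\quad f(0)=1,\qquad\text{where }\ \mathcal L=-\Delta+|\cdot|^2-d.\tag{1}$$

For $n\ge d+1$, let $\overline X_n$ be the sample mean and $S_n$ the sample covariance matrix with divisor $n$. Let $\psi_n$ be the empirical characteristic function of the scaled residuals $Y_j=S_n^{-1/2}(X_j-\overline X_n)$. With $w_a(t)=e^{-a|t|^2}$, $a>0$, consider
$$T_{n,a}=n\int|\Delta\psi_n-\Delta\psi|^2w_a\,{\rm d}t,\qquad U_{n,a}=n\int|\mathcal L\psi_n|^2w_a\,{\rm d}t,\qquad {\rm BHEP}_{n,a}=n\int|\psi_n-\psi|^2w_a\,{\rm d}t.$$
The first two are the single and the double estimation statistics of Dörr, Ebner and Henze [4, 5], and the third goes back to [1]. All three are affine invariant. The corresponding test at level $\alpha\in(0,1)$ rejects if the statistic exceeds the $(1-\alpha)$-quantile of its exact null distribution.

The question raised in [5] is how the second estimation affects power. For fixed $d$, that paper proves that $U_{n,a}$ is consistent against each alternative with finite fourth moments. Its power study, for $d\le5$, finds $U_{n,a}$ and $T_{n,a}$ broadly comparable. The authors prefer $T_{n,a}$ as less sensitive to $a$, but suggest that a good choice of $a$ could favor $U_{n,a}$. To our knowledge, the existing theory of $U_{n,a}$ keeps $d$ fixed, see the review [6].

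For growing $d$, the closest results concern related kernel statistics. A polynomial decay of power is documented in [11]. In an independent component model, Yan and Zhang [14] relate the order of the moment discrepancies that a kernel two-sample test can detect to sample sizes polynomial in $d$. Gorham and Mackey [7] show that the Gaussian kernel Stein discrepancy can miss sequences of laws that escape to infinity in a fixed dimension $d\ge3$. By Janssen [9], every test has nearly flat local power outside a finite-dimensional set of directions.

The failure found here is of a different kind. Our alternatives are standardized, smooth and light-tailed, and their first coordinate may, for instance, have skewness tending to $1/2$. Both $T_{n,d}$ and ${\rm BHEP}_{n,d}$ then detect them as soon as $n/d^4\to\infty$. Yet at the sample size $e^{cd}$, the distribution of $U_{n,a}$ is still nearly its null distribution, whatever the value of $a$.

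Section 2 constructs the alternatives, and Section 3 proves the lower bound for $U_{n,a}$. Section 4 treats the two competitors. Section 5 shows that the exponential order cannot be increased, and Section 6 lists what remains open.

## 2 Approximate solutions of the characterizing PDE

Let $\varphi_1$ be the univariate standard normal density and ${\rm He}_\ell$ the monic Hermite polynomials orthogonal for $\varphi_1$. We call $q=Q\varphi_1$ *admissible* if
$$Q=1+\sum_{\ell=3}^Jc_\ell\,{\rm He}_\ell,\qquad c_J\ne0,\qquad Q>0\ \text{ on }\mathbb R.$$
Then $q$ is a standardized nonnormal density, $J$ is even, and $Q(x)/(1+x^J)$ is bounded away from zero. An example is $Q_0=1+({\rm He}_3+{\rm He}_4)/12$, which gives skewness $1/2$ and kurtosis $5$.

Admissible densities are $L^1$-dense among all standardized densities. Indeed, write a standardized density as $w^2\varphi_1$, and approximate $w$ in $L^2((1+x^2)\varphi_1)$ by a polynomial $p$. For fixed small $\eta>0$, the first three moment conditions can then be restored by adding to $(1-\eta)p^2+\eta Q_0$ a quadratic polynomial with arbitrarily small coefficients. This preserves positivity.

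In Sections 2–4, an admissible $q$ is fixed and $d$ is sufficiently large. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $q$ and may change from line to line.

We use two classical identities. The first is
$$\mathcal L(F\psi)=(-\Delta F+2x^\top\nabla F)\,\psi,\tag{2}$$
which also holds with $\varphi$ in place of $\psi$. The second is Hecke's identity [12, Ch. IV]: if $Z$ is a homogeneous harmonic polynomial of degree $\ell$, then
$$\int Z(x)e^{{\rm i}t^\top x}\gamma_\tau({\rm d}x)=({\rm i}\tau)^\ell Z(t)e^{-\tau|t|^2/2}.\tag{3}$$

Identity (2) explains the construction. Since $\mathcal L$ commutes with the Fourier transform, a density $u\varphi$ yields a solution of (1) if $\Delta u-2x^\top\nabla u=0$. This operator generates the Ornstein–Uhlenbeck process with invariant law $\gamma_{1/2}$, which lives near $|x|^2=d/2$. The data live near $|x|^2=d$, where the equation has many nonconstant solutions of moderate size.

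To write them down, put
$$Z_\ell(x)=\sum_{0\le j\le\ell/2}\frac{(-1)^j\,\ell!}{2^jj!(\ell-2j)!}\,\frac{x_1^{\ell-2j}|x|^{2j}}{\prod_{i=1}^j(d+2\ell-2-2i)},$$
$$R_\ell(r)=\frac{(d/2)^{\ell/2}}{\Gamma(\ell/2)}\int_0^1e^{-rs}s^{\ell/2-1}(1+s)^{(d+\ell)/2-1}\,{\rm d}s.$$
Here $Z_\ell$ is the zonal harmonic polynomial of degree $\ell$, and $R_\ell$ is a truncated form of the integral for Tricomi's confluent hypergeometric function. Define
$$v(x)=\sum_{\ell=3}^Jc_\ell Z_\ell(x)R_\ell(|x|^2),\qquad u(x)=1+\chi(|x|^2/d)\,v(x).$$
The smooth function $\chi:\mathbb R\to[0,1]$ does not depend on $d$. It equals $1$ on $[1-\delta,1+\delta]$ and vanishes outside $[1-2\delta,1+2\delta]$, where $\delta\in(0,1/8)$ is chosen in the next proof.

**Theorem 2.1.** *For large $d$, the function $u\varphi$ is the density of a law $P_d$ with the following properties.*

a) *If $\pi$ is a polynomial of degree at most two and $\omega$ is measurable and of polynomial growth, then $\pi(x)\omega(|x|)$ has the same mean under $P_d$ and $\gamma$. In particular, $P_d$ is standardized and $|X|^2\sim\chi^2_d$.*

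b) *We have $0<u\le C(1+x_1^J)$ and $\int(u-Q(x_1))^2{\rm d}\gamma\to0$. Hence the first marginal of $P_d$ tends to $q$, in total variation and with all moments.*

c) *The characteristic function $f$ of $P_d$ satisfies $|\mathcal Lf(t)|+|\nabla\mathcal Lf(t)|\le e^{-cd}$ for all $t\in\mathbb R^d$.*

*Proof.* Substituting $s=2y/d$ and using dominated convergence, we get $R_\ell(\rho d)\to(2\rho-1)^{-\ell/2}$, uniformly for $\rho\in[3/4,5/4]$. Comparing $Z_\ell$ with the explicit formula for ${\rm He}_\ell$ gives the following fact.

(∗) On the sphere $|x|^2=\rho d$, the function $1+v$ is a polynomial in $x_1$ of degree at most $J$. Its coefficients tend to those of $Q$ as $d\to\infty$ and $\rho\to1$.

Since $Q(x_1)\ge c(1+x_1^J)$, we can fix $\delta$ such that $0<1+v\le C(1+x_1^J)$ for $|\rho-1|\le2\delta$ and large $d$. This gives b), because $|x|^2/d$ concentrates at $1$ under $\gamma$. On each sphere, harmonic polynomials of degree at least three are orthogonal to all polynomials of degree at most two. This gives a) and $\int u\,{\rm d}\gamma=1$.

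For c), put $r=|x|^2$. By (2),
$$\mathcal L(Z_\ell R_\ell\varphi)=-4Z_\ell\varphi\,\big\{rR_\ell''+(d/2+\ell-r)R_\ell'-(\ell/2)R_\ell\big\}.$$
Applied to the integrand of $R_\ell$, the operator in braces yields $-\partial_s[e^{-rs}s^{\ell/2}(1+s)^{(d+\ell)/2}]$. Hence
$$\mathcal L(Z_\ell R_\ell\varphi)=\frac{4d^{\ell/2}}{\Gamma(\ell/2)}\,2^{d/2}e^{-|x|^2}Z_\ell\,\varphi .$$
Since $e^{-|x|^2}\gamma({\rm d}x)=3^{-d/2}\gamma_{1/3}({\rm d}x)$, it follows that $\int(1+|x|)|\mathcal L(v\varphi)|\,{\rm d}x\le d^C(2/3)^{d/2}$.

It remains to control $v_1=u-1-v$. This function vanishes outside the set $\{||x|^2/d-1|>\delta\}$, whose $\gamma$-measure is at most $e^{-cd}$. Together with its first two derivatives, it is bounded by
$$(d+|x|)^C\int_0^1e^{-s|x|^2}(1+s)^{d/2}\,{\rm d}s.$$
The last integrand has $L^2(\gamma)$-norm $((1+s)^2/(1+4s))^{d/4}\le1$. Hölder's inequality and (2) thus give
$$\int(1+|x|)^3\big(|v_1\varphi|+|\mathcal L(v_1\varphi)|\big)\,{\rm d}x\le e^{-cd}.\tag{4}$$
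As $\mathcal Lf$ is the Fourier transform of $\mathcal L(v\varphi)+\mathcal L(v_1\varphi)$, assertion c) follows. ∎

By c), the integral of $|\mathcal Lf|^2$ is exponentially small for every weight function of total mass one. Hiding a single nonnormal direction in normal noise is a familiar device, see [3]. What makes it work here is the weak dependence between $x_1$ and the remaining coordinates.

If $q$ is symmetric with kurtosis below three, there are even approximate solutions in which every coordinate is nonnormal. The proof uses the standard idea of averaging an orbit of a semigroup. This result is not needed later.

**Theorem 2.2.** *Let $q$ be admissible and even, with $c_4<0$. For large $d$, there is a standardized exchangeable law on $\mathbb R^d$ whose characteristic function satisfies $\sup_t|\mathcal Lf(t)|\le e^{-cd}$. For each fixed $k$, the $k$-dimensional marginals of these laws tend to $q^{\otimes k}$ in total variation.*

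*Proof.* The univariate operator $\mathcal L_1$ preserves the finite-dimensional space of functions $p\varphi_1$ with $p$ even and of degree at most $J$. So $q_\tau=e^{-\tau\mathcal L_1}q$ exists for all real $\tau$, and it is positive for small $|\tau|$. Its mass $M(\tau)=\int q_\tau$ satisfies
$$M(0)=1,\qquad M'(0)=-\int(x^2-1)q=0,\qquad M''(0)=\int\big((x^2-1)^2-2\big)q=24c_4<0.$$
Choose small $\tau_-<0<\tau_+$ with $M(\tau_-)=M(\tau_+)<1$, and put
$$p=A^{-1}\int_{\tau_-}^{\tau_+}q_\tau^{\otimes d}\,{\rm d}\tau,\qquad A=\int_{\tau_-}^{\tau_+}M(\tau)^d\,{\rm d}\tau\ge cd^{-1/2}.$$
Then $\mathcal Lp=A^{-1}(q_{\tau_-}^{\otimes d}-q_{\tau_+}^{\otimes d})$ has an exponentially small $L^1$-norm. Its integral is zero, which means $\int|x|^2p=d$. By symmetry, $p$ is standardized. Finally, the mixing density $M^d/A$ concentrates at $\tau=0$. ∎

## 3 The distribution of $U_{n,a}$ under the alternatives

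Theorem 2.1 alone does not bound the power. The variance of $U_{n,a}$ and the effect of estimating the parameters also depend on the underlying law, and the null fluctuations are very small for some values of $a$. The main result says that none of this helps the test.

For $0\le\varepsilon\le1$, put $P_{d,\varepsilon}=(1-\varepsilon)\gamma+\varepsilon P_d$, and let $\mathbb P_\varepsilon$ refer to sampling from this law. Thus $\mathbb P_0$ is the null case and $\mathbb P_1$ corresponds to $P_d$.

**Theorem 3.1.** *Let $q$ be admissible and $\eta>0$. There are positive constants $\beta,c,d_0$, depending only on $q$ and $\eta$, such that*
$$\sup_{a>0}\ \sup_{x\in\mathbb R}\big|\mathbb P_\varepsilon(U_{n,a}\le x)-\mathbb P_0(U_{n,a}\le x)\big|\le\eta$$
*whenever $d\ge d_0$, $d^\beta\le n\le e^{cd}$ and $0\le\varepsilon\le1$.*

**Corollary 3.2.** *For large $d$ and every $a>0$, the level-$\alpha$ test based on $U_{n,a}$ has power at most $\alpha+\eta$*

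a) *against $P_d$, for all $d^\beta\le n\le e^{cd}$;*

b) *against $P_{d,\varepsilon}$ with $\varepsilon=d^{-\beta-1}$, for all $d+1\le n\le e^{cd}$.*

For $n\le d^\beta$, part b) holds because the laws of the two samples are within $n\varepsilon\le1/d$ in total variation. The rest of this section proves Theorem 3.1.

**Setting.** Arguing by contradiction, it suffices to show that the Kolmogorov distance tends to zero along each sequence of values $(d,n,a,\varepsilon)$ with
$$d\to\infty,\qquad \log n/\log d\to\infty,\qquad \log n/d\to0.\tag{5}$$
Fix such a sequence. Write $A\preceq B$ if $A=O(n^sB)$ for every $s>0$, with $O_{\mathbb P}$ in place of $O$ if $A$ is random. By (5), $d^C\preceq1$, and $e^{-cd}$ is smaller than any fixed power of $1/n$.

In this section, $P=P_{d,\varepsilon}$, its density is $u\varphi$, and its characteristic function is $f=\psi+g$. This amounts to multiplying $v$ and $v_1$ by $\varepsilon$, so all upper bounds of Section 2 and Theorem 2.1 a) remain valid.

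Put $b=1/(2a)$ and $V_b=(a/\pi)^{d/2}U_{n,a}$. Let $\|\cdot\|$ be the norm of $L^2(\gamma_b)$, and let $\mathbb H$ be the real Hilbert space of those $F\in L^2(\gamma_b)$ with $F(-t)=\overline{F(t)}$. Define
$$\Phi_x(t)=(|x|^2+|t|^2-d)e^{{\rm i}t^\top x},$$
$$h_x(t)=\Phi_x(t)-\psi(t)\big\{2|t|^2+|x|^2-d+2{\rm i}\,t^\top x-2(t^\top x)^2\big\},$$
and put $K(x,y)=\langle h_x,h_y\rangle$. The function $h_x$ is the complex form of the function used in the proof of Theorem 3.1 of [5].

The projection of $x\mapsto e^{{\rm i}t^\top x}$ in $L^2(\gamma)$ onto the polynomials of degree at most two is $\psi(t)\{1+{\rm i}t^\top x-((t^\top x)^2-|t|^2)/2\}$. Applying $\mathcal L$ in $t$ shows that $x\mapsto h_x(t)$ is orthogonal to all such polynomials. Moreover, the term in braces in the definition of $h_x$ has mean zero under any standardized law, including the empirical law of $Y_1,\ldots,Y_n$. Therefore
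$$V_b=\frac1n\sum_{j,k}\langle\Phi_{Y_j},\Phi_{Y_k}\rangle=\frac1n\sum_{j,k}K(Y_j,Y_k),\qquad z:=\mathbb Eh_X=\mathcal Lf.\tag{6}$$
Since $z(0)=0$, Theorem 2.1 c) gives $\|z\|\le\sqrt{bd}\,e^{-cd}$. With $r=|x-y|^2$, Gaussian integration yields
$$\langle\Phi_x,\Phi_y\rangle=e^{-br/2}\big[(|x|^2-d+bd-b^2r)(|y|^2-d+bd-b^2r)+2b^2d-4b^3r\big].\tag{7}$$

For $\theta=(B,\mu)$, where $B$ is a symmetric matrix and $\mu\in\mathbb R^d$, put $x^\theta=x+Bx+\mu$. These parameters form a Euclidean space of dimension at most $d^2$. We have $Y_j=X_j^{\hat\theta}$ with $\hat\theta=(S_n^{-1/2}-{\rm I}_d,\,-S_n^{-1/2}\overline X_n)$. Let
$$\tilde\theta=-\frac1n\sum_j\big((X_jX_j^\top-{\rm I}_d)/2,\ X_j\big).$$
A polynomial $\pi$ of degree at most two satisfies $\|\pi\|_{L^4(\gamma)}\le3\|\pi\|_{L^2(\gamma)}$. Since $u$ is bounded in $L^2(\gamma)$, we get $\int\pi^2{\rm d}P\le C\int\pi^2{\rm d}\gamma$. This bound and a Taylor expansion of $S_n^{-1/2}$ give
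$$\|{\rm Cov}(\sqrt n\,\tilde\theta)\|_{\rm op}\le C,\qquad|\hat\theta|=O_{\mathbb P}(d/\sqrt n),\qquad|\hat\theta-\tilde\theta|=O_{\mathbb P}(d^2/n).\tag{8}$$

Put $\zeta=(\log n/d)^{1/3}$, which tends to zero, and
$$G=\big\{(x,y):\ \max\big(||x|^2-d|,\ ||y|^2-d|,\ |x^\top y|\big)\le\zeta d\big\}.$$
By Bernstein's inequality and the Cauchy–Schwarz inequality, the complement of $G$ has measure at most $Ce^{-c\zeta^2d}$ under any product of two factors $P$ or $\gamma$. This is smaller than any fixed power of $1/n$. Hence, with probability tending to one,
$$|\hat\theta|\le\zeta\quad\text{and}\quad(X_j,X_k)\in G\ \text{ for all }j\ne k.\tag{9}$$

Until the last step of the proof, we assume
$$b\le b_0:=8\log n/d.$$
Then $b\to0$, and $m:=\|\psi\|^2=(1+2b)^{-d/2}$ satisfies $m\ge e^{-bd}\ge n^{-8}$. The function $K_0(x)=K(x,x)$ is radial. Define
$$\lambda(x)=K_0(x)-\int K_0\,{\rm d}\gamma-\frac{|x|^2-d}{2d}\int y^\top\nabla K_0(y)\,\gamma({\rm d}y),$$
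$$\kappa^2=\iint K^2\,{\rm d}\gamma\,{\rm d}\gamma,\qquad\sigma^2=\kappa^2+\frac1n\int\lambda^2{\rm d}\gamma.$$
The number $\sigma$ will be the scale of the fluctuations of $V_b$.

**Lemma 3.3.** a) *Let $\partial$ be a partial derivative in $\theta$ of order $0,1,2$ or $3$, and let $|\theta|\le\zeta$. Then, for all $x$ and $y$,*
$$\|\partial h_{x^\theta}\|\le\sqrt b\,(d+|x|)^C,\qquad|\partial K(x^\theta,y^\theta)|\le b\,(d+|x|+|y|)^C.$$
*Moreover, $|\partial K(x^\theta,y^\theta)|\preceq bm$ uniformly in $(x,y)\in G$ and $|\theta|\le\zeta$. Consequently, for each finite $p$, its $L^p$-norm under any product of $P$ and $\gamma$ is $\preceq bm$, and the $L^p$-norm of $\lambda$ is $\preceq b$.*

b) $\kappa\ge c\,d^{3/2}\,bm\,(1+d^2b^4)$.

c) $b\,(m+n^{-1/2})\preceq\sigma$.

*Proof.* a) The function $\partial h_{x^\theta}$ vanishes at $t=0$, and its gradient in $t$ is at most $(d+|x|+|t|)^C$. This gives the first bound.

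By Gaussian integration, $K(x,y)$ is a sum of four terms. Each is a fixed polynomial in $d$, $b$, $(1+b)^{-1}$, $(1+2b)^{-1}$, $|x|^2$, $|y|^2$ and $x^\top y$, multiplied by one of
$$e^{-b|x-y|^2/2},\qquad(1+b)^{-d/2}e^{-b|x|^2/(2+2b)},\qquad(1+b)^{-d/2}e^{-b|y|^2/(2+2b)},\qquad m.$$
These factors are at most one, and differentiation only produces further polynomial factors. At $(x^\theta,y^\theta)$ with $(x,y)\in G$, each of them equals $e^{-bd(1+o(1))}$. This is $\preceq m$ because $bd\le8\log n$. The bounds follow if $b>1/d$, since the factor $b$ can then be inserted at the cost of a factor $d$.

If $b\le1/d$, then $m\ge1/e$. In this case we apply the mean value theorem in $b$, noting that $K\equiv0$ at $b=0$ because $h_x(0)=0$.

b) Let $\ell\in\{1,5\}$, and let $p$ be a product of $\ell$ distinct coordinates. The $\binom d\ell$ functions
$$e_p(x)=(|x|^2-d-2\ell)\,p(x)/\sqrt{2d+4\ell}$$
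are orthonormal in $L^2(\gamma)$. By (3), the Fourier transform of $e_p\varphi$ is $-{\rm i}^\ell|t|^2p\psi/\sqrt{2d+4\ell}$. It vanishes to third order at the origin, so $e_p$ is orthogonal to the polynomials of degree at most two. Hence (2) gives
$$\int h_xe_p(x)\,\gamma({\rm d}x)={\rm i}^\ell\,\frac{2d+4\ell-2(\ell+2)|t|^2}{\sqrt{2d+4\ell}}\,p\,\psi.$$
Put $b'=b/(1+2b)$. The measure $p^2\psi^2\gamma_b$ has mass $mb'^\ell$, and after normalization it gives $|t|^2$ the mean $b'(d+2\ell)$. By Jensen's inequality, for large $d$,
$$\iint K(x,y)e_p(x)e_p(y)\,{\rm d}\gamma\,{\rm d}\gamma\ge(2d+4\ell)\big(1-(\ell+2)b'\big)^2mb'^\ell\ge dmb^\ell.$$
Bessel's inequality yields $\kappa^2\ge\binom d\ell(dmb^\ell)^2$. Now combine the cases $\ell=1$ and $\ell=5$.

c) By b), only the case $m<n^{-1/2}$ needs proof. We have $\|h_x-\Phi_x\|\le\sqrt m\,(d+|x|)^C$, so in this case $K_0(x)-\|\Phi_x\|^2$ tends to zero in $L^2(\gamma)$. By (7), $\|\Phi_x\|^2-|x|^4$ is a polynomial of degree two. The distance in $L^2(\gamma)$ from $|x|^4$ to the polynomials of degree at most two is $\sqrt{8d(d+2)}$. Thus $\int\lambda^2{\rm d}\gamma\ge1$ for large $d$, and $\sigma\ge n^{-1/2}$. ∎

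Next we compare second moments. Put
$$\xi_x=\big(\lambda(x)/(\sigma\sqrt n),\ h_x/\sqrt\sigma\big)\in\mathbb R\oplus\mathbb H,\qquad\mathcal C_P=\int\xi_x\otimes\xi_x\,P({\rm d}x),$$
and write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. By Lemma 3.3, the first component of $\xi_x$ and the kernel $\langle\xi_x,\xi_y\rangle$ have $L^p$-norms $\preceq1$ for each finite $p$, whether $x$ and $y$ follow $P$ or $\gamma$.

**Lemma 3.4.** *We have $\|\mathcal C_\gamma\|_{\rm HS}\le2$ and $\|\mathcal C_P-\mathcal C_\gamma\|_{\rm HS}\to0$.*

*Proof.* The first norm is the $L^2(\gamma\otimes\gamma)$-norm of
$$\langle\xi_x,\xi_y\rangle=\frac{\lambda(x)\lambda(y)}{n\sigma^2}+\frac{K(x,y)}\sigma,$$
which is at most $2$. This kernel is invariant under simultaneous rotations of $x$ and $y$. With a Haar distributed orthogonal matrix $O$, we therefore have
$$\|\mathcal C_P-\mathcal C_\gamma\|_{\rm HS}^2=\iint\langle\xi_x,\xi_y\rangle^2\Lambda(x,y)\,{\rm d}\gamma\,{\rm d}\gamma,\qquad\Lambda(x,y)=\mathbb E\big[(u(Ox)-1)(u(Oy)-1)\big].$$
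If $N\sim\gamma$, then
$$\mathbb E\big[(Ox)_1^i(Oy)_1^j\big]=\mathbb E\big[(N^\top x)^i(N^\top y)^j\big]\big/\mathbb E|N|^{i+j}.$$
Uniformly on $G$, these moments tend to those of two independent standard normal variables. By (∗) and $\int(Q-1)\varphi_1=0$, it follows that $\sup_G|\Lambda|\to0$. The integral over $G$ is at most $4\sup_G|\Lambda|$. The integral over the complement tends to zero by Hölder's inequality, since $\Lambda$ is bounded in $L^4(\gamma\otimes\gamma)$. ∎

The effect of estimating the parameters is governed by the derivative $D$ of the map $\theta\mapsto\mathbb Eh_{X^\theta}$ at $\theta=0$.

**Lemma 3.5.** *We have $\|D\|_{\rm HS}^2\le Cd^{-3/2}\sigma$.*

*Proof.* If $P=\gamma$, then $D=0$, because the scores of the normal family are polynomials of degree at most two. For general $P$, the first two moments agree with those of $\gamma$. Thus
$$\int h_{x^\theta}\,{\rm d}(P-\gamma)=\mathcal L\big[e^{{\rm i}t^\top\mu}g(t+Bt)\big].$$
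Differentiating and using $\mathcal Lg=z$, we obtain
$$D\theta={\rm i}\mu^\top t\,z+t^\top B\nabla z-2{\rm i}\mu^\top\nabla g-2\,{\rm tr}(B\nabla^2g)-2\,t^\top Bt\,g.$$
Writing $[F]=|\nabla F|+|\nabla^2F|+|t|^2|F|$, we conclude from Theorem 2.1 c) that
$$\|D\|_{\rm HS}\le C\sqrt{bd}\,e^{-cd}+C\,\|[g]\|.$$

Split $g=g_0+g_1$, where $g_0$ and $g_1$ are the Fourier transforms of $v\varphi$ and $v_1\varphi$. By the orthogonality of harmonics, $g_1$ and its first two derivatives vanish at the origin. So (4) gives $[g_1]\le Ce^{-cd}(|t|+|t|^3)$. Since $m\ge n^{-8}$, the contributions of $z$ and $g_1$ are $o(\sqrt{bm})$.

By (3),
$$g_0=\varepsilon\sum_\ell c_\ell\,{\rm i}^\ell\int_0^1F_{\ell,s}\,\pi_\ell(s)\,{\rm d}s,\qquad F_{\ell,s}(t)=Z_\ell(t)e^{-\tau|t|^2/2},\qquad\tau=\frac1{1+2s},$$
where
$$\pi_\ell(s)=\frac{(d/2)^{\ell/2}s^{\ell/2-1}(1+s)^{(d+\ell)/2-1}}{\Gamma(\ell/2)\,(1+2s)^{d/2+\ell}}\le Cd^{\ell/2}s^{\ell/2-1}e^{-ds/6}.$$
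Put $\nu=|t_1|+|t|/\sqrt d$. The polynomial $Z_\ell$ is a combination of the terms $t_1^{\ell-2j}(|t|^2/d)^j$ with bounded coefficients. Hence $|\nabla^kZ_\ell|\le C\nu^{\ell-k}$ for $k=0,1,2$. Using $|t|\le\sqrt d\,\nu$, we get
$$[F_{\ell,s}]\le C\nu^{\ell-2}(1+\nu)(1+d\nu^4)\,e^{-\tau|t|^2/2}.$$
The measure $e^{-\tau|t|^2}\gamma_b$ has mass $(1+2b\tau)^{-d/2}\le me^{2bds}$. After normalization it is an isotropic normal law with variance at most $b$, under which $\nu^k$ has mean $O(b^{k/2})$. Since $\ell\ge3$,
$$\|[F_{\ell,s}]\|\le C\sqrt{bm}\,(1+db^2)\,e^{bds}.$$
Finally, $\int_0^1e^{bds}\pi_\ell(s)\,{\rm d}s\le C$ because $b\to0$. Thus $\|D\|_{\rm HS}^2\le Cbm(1+d^2b^4)$, and Lemma 3.3 b) completes the proof. ∎

**Lemma 3.6.** *Under $P$,*
$$V_b=\int K_0\,{\rm d}\gamma+\frac1n\sum_j\lambda(X_j)+\frac1n\sum_{j\ne k}\langle h_{X_j}-z,h_{X_k}-z\rangle+o_{\mathbb P}(\sigma).$$

*Proof.* By Lemma 3.3 a), each inner product of $z$ with $h_X$ or with one of its $\theta$-derivatives has $L^2$-norm at most $be^{-cd}$. By Lemma 3.3 c), such terms remain $o(\sigma)$ after multiplication by any fixed power of $n$, and we drop them without further mention. The number of partial derivatives of order at most three is $\preceq1$, so bounds may be proved entrywise. We work on the event (9).

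The diagonal part of (6) is $n^{-1}\sum_jK_0(X_j^{\hat\theta})$. Expand it to first order in $\hat\theta$, replace the derivative at $0$ by its mean, and replace $\hat\theta$ by $\tilde\theta$. By Lemma 3.3 a) and (8), the total error is $\preceq b/n$, which is $o_{\mathbb P}(\sigma)$. By Theorem 2.1 a), $\mathbb EK_0(X)=\int K_0\,{\rm d}\gamma$ and
$$\mathbb E\big[\nabla K_0(X)^\top(BX+\mu)\big]=\frac{{\rm tr}B}d\int y^\top\nabla K_0(y)\,\gamma({\rm d}y).$$
This yields the first two terms of the assertion.

The off-diagonal part is $W(\hat\theta)$, where $W(\theta)=n^{-1}\sum_{j\ne k}K(X_j^\theta,X_k^\theta)$. We expand it to second order and use Lemma 3.3 a) three times.

- The Taylor remainder is $\preceq nbm|\hat\theta|^3\preceq bm/\sqrt n$.
- In the Hoeffding decomposition of an entry of $W'(0)$, the degenerate part has $L^2$-norm $\preceq bm$. The other parts give the linear form $\theta\mapsto2(1-1/n)\langle\sum_jh_{X_j},D\theta\rangle$.
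- Each entry of $W''(0)$ has standard deviation $\preceq bm\sqrt n$. Since $\mathbb EW(\theta)=(n-1)\|\mathbb Eh_{X^\theta}\|^2$, the mean of $W''(0)/2$ is the quadratic form $(n-1)\|D\theta\|^2$.

Up to an error $\preceq bm/\sqrt n$, which is $o_{\mathbb P}(\sigma)$, we therefore have
$$W(\hat\theta)-W(0)=2\Big(1-\frac1n\Big)\Big\langle\sum_jh_{X_j},D\hat\theta\Big\rangle+(n-1)\|D\hat\theta\|^2.\tag{10}$$
By (8) and Lemma 3.5,
$$n\|D\hat\theta\|^2=O_{\mathbb P}(\|D\|_{\rm HS}^2)=O_{\mathbb P}(d^{-3/2}\sigma).$$
Let $\Pi$ be the orthogonal projection onto the range of $D$. Its rank is at most $d^2$, so $\|\Pi\|_{\rm HS}\le d$. Lemma 3.4 gives
$$\mathbb E\Big\|\Pi\sum_jh_{X_j}\Big\|^2\le nd\sigma\|\mathcal C_P\|_{\rm HS}+n^2\|z\|^2\le Cnd\sigma.$$
By the Cauchy–Schwarz inequality, the inner product in (10) is $O_{\mathbb P}(d^{-1/4}\sigma)$. Hence $W(\hat\theta)=W(0)+o_{\mathbb P}(\sigma)$. ∎

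The last step combines Lindeberg's replacement method with an anticoncentration bound, as in [10] and, for high-dimensional $U$-statistics, in [8]. We use the following case of Theorem 8 of Carbery and Wright [2]. If $\pi$ is a nonzero polynomial of degree at most two in independent standard normal variables, then, with an absolute constant $C$,
$$\mathbb P\big(|\pi|\le s\,(\mathbb E\pi^2)^{1/2}\big)\le C\sqrt s,\qquad s>0.\tag{11}$$
This bound passes to nonzero $L^2$-limits of such polynomials.

*Proof of Theorem 3.1.* Suppose first that $b\le b_0$. Put $\xi_j=(\xi_j',\xi_j'')=\xi_{X_j}-\mathbb E\xi_X$. The mean $\mathbb E\xi_X=(0,z/\sqrt\sigma)$ is exponentially small. By Lemma 3.6,
$$\sigma^{-1}\Big(V_b-\int K_0\,{\rm d}\gamma\Big)=F+o_{\mathbb P}(1),\qquad F=\frac1{\sqrt n}\sum_j\xi_j'+\frac1n\sum_{j\ne k}\langle\xi_j'',\xi_k''\rangle.\tag{12}$$
Let $F^*$ be the same expression in i.i.d. centered Gaussian elements with covariance operator $\mathcal C_\gamma$. The law of $F^*$ does not depend on $\varepsilon$.

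Replace the $\xi_j$ by the Gaussian elements one at a time. For independent elements of either kind, the fourth moments of $\xi_j'$ and $\langle\xi_j'',\xi_k''\rangle$ are $\preceq1$. For the original elements this follows from Lemma 3.3. It carries over to Gaussian elements by conditioning, since a centered normal variable has fourth moment three times its squared variance.

At step $j$, the current expression depends on its $j$th argument only through the summand $n^{-1/2}\langle\xi_j,\Xi_j\rangle$, where
$$\Xi_j=(1,0)+\frac2{\sqrt n}\sum_{k\ne j}(0,\xi_k'').$$
Conditioning on $\xi_j$ shows that $\mathbb E\langle\xi_j,\Xi_j\rangle^4\preceq1$, for $\xi_j$ of either kind. Let $\mathcal M$ be the difference of the two covariance operators, so that $\|\mathcal M\|_{\rm HS}\to0$ by Lemma 3.4. For a function $\phi$ with three bounded derivatives, Taylor's formula shows that step $j$ changes the mean of $\phi$ by at most
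$$C_\phi\big(n^{-1}\,\mathbb E|\langle\mathcal M\Xi_j,\Xi_j\rangle|+n^{-5/4}\big).$$

Expand $\langle\mathcal M\Xi_j,\Xi_j\rangle$ according to the definition of $\Xi_j$. Both covariance operators have bounded Hilbert–Schmidt norms. Hence the constant term, the linear part and the off-diagonal part have $L^2$-norms $O(\|\mathcal M\|_{\rm HS})$, and the diagonal part has mean $O(\|\mathcal M\|_{\rm HS})$. Each term $\langle\mathcal M(0,\xi_k''),(0,\xi_k'')\rangle$ is a difference of two conditional second moments of $\langle\xi_j'',\xi_k''\rangle$ given $\xi_k''$. So the variance of the diagonal part is $\preceq1/n$. Summing over $j$ gives
$$\sup_x|\mathbb E\phi(F-x)-\mathbb E\phi(F^*-x)|\to0.$$

The variance of $F^*$ is
$$\sigma^{-2}\Big(\frac1n\int\lambda^2{\rm d}\gamma+2\Big(1-\frac1n\Big)\kappa^2\Big)\ge1.$$
By (11), $\sup_x\mathbb P(|F^*-x|\le s)\le C\sqrt s$. Approximating the indicator of a half-line by smooth functions, we conclude that the Kolmogorov distance between the left-hand side of (12) and $F^*$ tends to zero. The same holds with $\varepsilon=0$, which proves the claim for $b\le b_0$.

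Now let $b\ge b_0$. On the event (9), $|Y_j|^2\le2d$ and $d\le|Y_j-Y_k|^2\le3d$ for $j\ne k$. By (7), the off-diagonal part of the first sum in (6) is, in absolute value, at most
$$Cnd^2(1+b)^4e^{-bd/2}\le Cd^2n^{-3}.$$
The diagonal part equals $n^{-1}\sum_j|Y_j|^4-d^2+b^2d(d+2)$. Thus
$$V_b=V_{b_0}+(b^2-b_0^2)\,d(d+2)+o_{\mathbb P}(n^{-2}).$$
By Lemma 3.3 c), the scale $\sigma$ belonging to $b_0$ satisfies $n^{-1/2}\preceq\sigma$. So the expansion (12) for $b_0$ also holds for $V_b$, after a shift that does not depend on $\varepsilon$. The preceding argument applies. ∎

## 4 The power of $T_{n,a}$ and of the BHEP test

The alternatives of Section 2 are not intrinsically hard to detect. Let $\ell$ be the smallest index with $c_\ell\ne0$. It is the order of the first moment in which $q$ differs from $\varphi_1$.

**Theorem 4.1.** *Let $q$ be admissible. If $d\to\infty$ and $n\varepsilon^2/d^{\ell+1}\to\infty$, then the level-$\alpha$ tests based on $T_{n,d}$ and ${\rm BHEP}_{n,d}$ have power tending to one against $P_{d,\varepsilon}$.*

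*Proof.* We keep the notation of Section 3, with $b=1/(2d)$. The two tests reject for large values of $\|\Delta^k(\psi_n-\psi)\|$, where $k=1$ and $k=0$, respectively. For any standardized law with finite fourth moments,
$$\omega_n^2:=\frac1n\sum_j|Y_j-X_j|^2=|\overline X_n|^2+|S_n^{1/2}-{\rm I}_d|^2\le|\overline X_n|^2+|S_n-{\rm I}_d|^2=O_{\mathbb P}\big(\mathbb E|X|^4/n\big).\tag{13}$$
Here $\mathbb E|X|^4=d(d+2)$, so $\omega_n=O_{\mathbb P}(d/\sqrt n)$.

The empirical characteristic function $\psi_n^0$ of $X_1,\ldots,X_n$ satisfies $\mathbb E\|\Delta^k(\psi_n^0-f)\|^2\le\mathbb E|X|^{4k}/n$. Since $\|e^{{\rm i}t^\top x}-e^{{\rm i}t^\top y}\|\le\sqrt b\,|x-y|$, we also have $\|\psi_n-\psi_n^0\|\le\sqrt b\,\omega_n$ and
$$\|\Delta\psi_n-\Delta\psi_n^0\|\le\frac1n\sum_j\big(|X_j|+|Y_j|+\sqrt b\,|X_j|^2\big)|Y_j-X_j|=O_{\mathbb P}(\sqrt d\,\omega_n).$$
Hence $\|\Delta^k(\psi_n-f)\|=O_{\mathbb P}(d^k\sqrt{d/n})$, both under $P_{d,\varepsilon}$ and under $\gamma$. In particular, the critical values are $O(d^k\sqrt{d/n})$.

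On the other hand, (3) and the orthogonality of harmonics of different degrees give
$$|\langle\Delta^kg,{\rm i}^\ell Z_\ell\rangle|=\varepsilon|c_\ell|\,b^\ell\int|x|^{2k}e^{-b|x|^2/2}Z_\ell(x)^2R_\ell(|x|^2)\,\chi(|x|^2/d)\,\gamma({\rm d}x).$$
The integral is asymptotically equal to $d^ke^{-1/4}\ell!$, and $\|Z_\ell\|\le Cb^{\ell/2}$. So $\|\Delta^kg\|\ge c\,\varepsilon\,d^{k-\ell/2}$. By assumption, this is of larger order than $d^k\sqrt{d/n}$. ∎

Both alternatives in Corollary 3.2 are thus detected with polynomially many observations. If $q$ has nonzero skewness, $n/d^4\to\infty$ suffices for $P_d$. We do not claim that this exponent is optimal.

## 5 An upper bound for the sample size of $U_{n,a}$

We finally show that no construction can improve the exponential order in Theorem 2.1 c) or Corollary 3.2 a).

**Theorem 5.1.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. If $f$ is the characteristic function of a standardized law $P$ on $\mathbb R^d$ and $\sup_t\psi(t)|f(t)-\psi(t)|\ge\eta$, then*
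$$\int|\mathcal Lf|\,{\rm d}\gamma\ge e^{-C_\eta d}.$$

*Proof.* Put $\vartheta=\tanh2\tau$ and let $N\sim\gamma$. Mehler's formula (see [13]) reads
$$e^{-\tau\mathcal L}F(t)=(1+\vartheta)^{d/2}e^{-\vartheta|t|^2/2}\,\mathbb EF\big(t/\cosh2\tau+\sqrt\vartheta N\big).$$
This operator has a positive symmetric kernel and fixes $\psi$, so it is a contraction of $L^1(\gamma)$. As $f$ has two bounded continuous derivatives, $f-e^{-\tau\mathcal L}f=\int_0^\tau e^{-s\mathcal L}\mathcal Lf\,{\rm d}s$.

The function $f$ is bounded by one and has Lipschitz constant at most one. With the real number $A=e^{-\tau\mathcal L}f(0)$, Mehler's formula therefore gives $|e^{-\tau\mathcal L}f-A\psi|\le C2^{d/2}e^{-2\tau}$ for $\tau\ge1$, where $C$ is absolute. Consequently,
$$I:=\int|f-A\psi|\,{\rm d}\gamma\le\tau\int|\mathcal Lf|\,{\rm d}\gamma+C2^{d/2}e^{-2\tau}.\tag{14}$$

By Fourier inversion, the density of $P*\gamma-A\gamma_2$ is bounded in modulus by $(2\pi)^{-d/2}I$. The ball $\mathbb B=\{|x|^2\le Rd\}$ has volume at most $(2\pi eR)^{d/2}$. So the total variation of $P*\gamma-A\gamma_2$ on $\mathbb B$ is at most $I'=(eR)^{d/2}I$.

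By Markov's inequality, $P*\gamma$ and $\gamma_2$ each give mass at most $2/R$ to the complement of $\mathbb B$. It follows that $|1-A|\gamma_2(\mathbb B)\le I'+2/R$. Since $\psi(f-\psi)$ is the Fourier transform of $P*\gamma-\gamma_2$, we get
$$\eta\le|P*\gamma-\gamma_2|(\mathbb R^d)\le2I'+6/R.$$
Taking $R=12/\eta$ gives $I\ge(\eta/4)(eR)^{-d/2}$. The assertion follows from (14) if $\tau$ is a sufficiently large multiple of $d$, depending on $\eta$. ∎

**Corollary 5.2.** *Consider standardized absolutely continuous laws on $\mathbb R^d$, $d\to\infty$, with $\mathbb E|X|^4\le e^d$. Suppose that their first marginals converge weakly to a law other than ${\rm N}(0,1)$. Then there is a constant $C$, depending only on the limit law, such that the level-$\alpha$ test based on $U_{n,1/2}$ has power tending to one if $n\ge e^{Cd}$.*

*Proof.* Here $b=1$. Choose a fixed point $t_0$ on the first axis at which the limiting characteristic function differs from $\psi$. If $n\ge e^{2d}$, then (13) gives $\psi_n(t_0)-f(t_0)=o_{\mathbb P}(1)$. With probability tending to one, Theorem 5.1 thus applies, for some fixed $\eta$, to the empirical law of $Y_1,\ldots,Y_n$. It yields $V_1\ge ne^{-2C_\eta d}$.

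Under $H_0$, we have $\mathbb E\|n^{-1/2}\sum_j\Phi_{X_j}\|^2=O(d^2)$. Moreover,
$$\|\Phi_x-\Phi_y\|\le C(d+|x|^2+|y|)\,|x-y|.$$
Together with (13), this gives $V_1=O_{\mathbb P}(d^4)$. The critical value is therefore $O(d^4)$, and the assertion follows. ∎

## 6 Conclusions and outlook

Define the sample size of a test, as usual, as the least $n$ from which on its power stays above a given value in $(\alpha,1)$. Against $P_d$, the sample size of the double estimation test is $e^{\Theta(d)}$, even with the best deterministic choice of $a=a(n,d)$. That of the single estimation test with $a=d$ is polynomial in $d$. The consistency theorem of [5] therefore cannot be strengthened to a guarantee that is subexponential in the dimension. Our results give a theoretical reason for the preference for $T_{n,a}$ expressed there.

The results are asymptotic in $d$, with constants that we have not made explicit, and they say nothing about the small dimensions simulated in [5]. For the unmixed law $P_d$, we have not determined the power at sample sizes below $d^\beta$. Theorem 3.1 covers Bonferroni combinations of a bounded number of tuning parameters, but not an arbitrary data driven choice of $a$. It also remains open to find the best constant in the exponent, and to decide whether a bound like Corollary 3.2 holds for the laws of Theorem 2.2.
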